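# Exact Thresholds for the Uniform Convergence of the Gauss-type Proximal Point Method for Metrically Regular Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the general Gauss-type proximal point algorithm (GG-PPA) for the parametric generalized equation $y\in T(x)$ in Banach spaces. The mapping $T$ has locally closed graph and is metrically regular with constant $\kappa$, the regularizing functions are Lipschitz continuous with constant $\lambda$, and each step is of least norm up to a factor $\eta>1$. Alom, Rashid and Dey proved local convergence of every generated sequence when $\kappa\lambda<1/6$ and $(\eta+3)\kappa\lambda\le1$. We show that $(1+\eta)\kappa\lambda<1$ is necessary and sufficient for local convergence, uniform in $y$, on this class of mappings. This is a special case of a summability criterion for variable parameters, whose error bounds are attained. We also find the exact threshold of each strongly regular mapping and of each strictly differentiable mapping with surjective derivative. When $T$ is strictly differentiable and one strictly differentiable regularizing function is used throughout, we express the best bound on $\kappa\lambda$ through the geometry of the domain space. It equals $(\sqrt{\eta^2+8}-\eta)/4$ in Hilbert spaces of dimension at least two. It exceeds $1/(1+\eta)$ for all $\eta>1$ exactly when the space is uniformly alternatively convex or smooth.

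**Keywords:** *Set-valued mappings; metric regularity; proximal point method; semi-local convergence; uniform convergence; uacs spaces.*

**2020 Mathematics Subject Classification:** *47H04, 49J53, 65K10, 46B20.*

## 1 Introduction

Let $T:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces. For a parameter $y\in Y$, we seek a solution of the generalized equation

$$y\in T(x).\tag{1.1}$$

This model goes back to Robinson [1] and covers equations, constraint systems and variational inequalities.

The proximal point algorithm was developed by Martinet [2] and Rockafellar [3] for monotone mappings. Aragón Artacho, Dontchev and Geoffroy [4] replaced monotonicity by metric regularity. They also replaced the proximal term $\lambda_kd$ by a function $g_k:X\to Y$ with $g_k(0)=0$ and Lipschitz constant $\lambda_k$ near the origin. The possible steps from a point $x$ then form the set

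$$\mathcal D^k(x,y):=\{d\in X:\ y\in g_k(d)+T(x+d)\}.\tag{1.2}$$

Let $\kappa$ be a constant of metric regularity and let $\lambda:=\sup_k\lambda_k$. It is proved in [4] that if $\kappa\lambda<1/2$, then from each point near a solution *some* choice of steps gives a linearly convergent sequence. Aragón Artacho and Geoffroy [5] made this uniform in $y$, and Aragón Artacho and Gaydu [6] studied how the convergent sequences depend on the data.

To make *every* generated sequence converge, Rashid, Wang and Li [7] selected steps of nearly least norm, as in the Gauss–Newton method of [8, 9]. Alom, Rashid and Dey [10, 11] extended this to general $g_k$. We state their method with $\eta$ and $y$ allowed to depend on $k$.

**Algorithm 1 (GG-PPA)**

> **Step 0.** Take $x_0\in X$, numbers $\eta_k>1$ and points $y_k\in Y$. Set $k:=0$.
>
> **Step 1.** Find $d_k\in\mathcal D^k(x_k,y_k)$ with $\|d_k\|\le\eta_k\operatorname{dist}(0,\mathcal D^k(x_k,y_k))$. Such a step is called *admissible*.
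>
> **Step 2.** Set $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 1.

Unless stated otherwise, $y_k\equiv y$. A sequence that reaches a solution then stays there, so no stopping test is needed. For $\eta_k\equiv\eta$ this is the algorithm of [11].

The result closest to ours is [11, Theorem 3.1]. It gives convergence of every generated sequence under the conditions

$$\kappa\lambda<\tfrac16,\qquad(\eta+3)\kappa\lambda\le1,\qquad\lim_{x\to\bar x}\operatorname{dist}(y,T(x))=0,\tag{1.3}$$

where $\bar x$ is the reference point. Our goal is to replace (1.3) by exact conditions. For mappings that are metrically regular and have locally closed graph at the reference point, we prove the following.

(i) Let $0<\kappa\lambda_k<1$ and put

$$q_k:=\frac{\eta_k\kappa\lambda_k}{1-\kappa\lambda_k},\qquad\Gamma:=\sum_{k=0}^\infty\frac{\eta_k}{1-\kappa\lambda_k}\prod_{j<k}q_j.\tag{1.4}$$

The GG-PPA converges locally and uniformly in $y$ for all spaces, mappings and functions $g_k$ with these constants if and only if $\Gamma<\infty$. For constant parameters this reads $(1+\eta)\kappa\lambda<1$. The underlying semi-local theorem allows a moving parameter $y_k$, and its error bounds are attained (Theorems 3.1 and 4.1).

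(ii) Let $\bar\kappa>0$ be the regularity modulus and let $\eta_k\equiv\eta$. The critical value of $\lambda$ is exactly $1/(2\bar\kappa)$ for *each* strongly regular mapping. It is exactly $1/((1+\eta)\bar\kappa)$ for *each* strictly differentiable mapping whose derivative is surjective but not injective (Theorem 4.2).

(iii) If $\eta_k\equiv\eta$, and $T$ and $g_k\equiv g$ are strictly differentiable, then the worst-case rate and threshold are geometric constants of $X$ (Theorem 5.1). We compute them for Hilbert spaces, and we characterize the spaces in which the threshold exceeds $1/(1+\eta)$ for all $\eta>1$ (Theorem 5.2).

In particular, (i) closes the gap between the bound $1/6$ of [11] and the bound $1/2$ of [4]. Whenever $\kappa\lambda<1/2$, every sequence generated near the reference point with $1<\eta<1/(\kappa\lambda)-1$ converges.

Other linear convergence results for proximal methods, such as [12, 13, 14, 15], use monotonicity or a generalization of it. The optimal convergence factors of [16] also concern monotone mappings. No monotonicity is assumed here. To our knowledge, exact conditions and rates for the GG-PPA have not been obtained before.

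Section 2 collects definitions and a one-step estimate. Section 3 contains the convergence theorem, and Section 4 shows that it is sharp. Section 5 treats smooth problems. Section 6 gives an example, and Section 7 summarizes the results.

## 2 Notations and Preliminary Results

All Banach spaces are nonzero and real; complex spaces are regarded as real. We write $\mathbb B_r(x)$ for a closed ball, $X^*$ for the dual space, $\operatorname{gph}T$ for the graph of $T$, and $T^{-1}(y):=\{x:y\in T(x)\}$. The infimum of the Lipschitz constants of a function $f$ on neighborhoods of $x$ is denoted by $\operatorname{lip}(f;x)$. The function $f$ is *strictly differentiable* at $x$ if $\operatorname{lip}(f-A;x)=0$ for a bounded linear operator $A=f'(x)$.

**Definition 2.1.** *Let $(\bar x,\bar y)\in\operatorname{gph}T$. The mapping $T$ is metrically regular on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa>0$ if*

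$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\operatorname{dist}(y,T(x))\quad\text{for all }x\in\mathbb B_{r_{\bar x}}(\bar x),\ y\in\mathbb B_{r_{\bar y}}(\bar y).\tag{2.1}$$

*It is metrically regular at $(\bar x,\bar y)$ if (2.1) holds for some $\kappa$ and some positive radii. The infimum $\bar\kappa$ of these $\kappa$ is the regularity modulus. If, in addition, there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $T^{-1}(w)\cap U$ is a single point $\varphi(w)$ for each $w\in V$, then $T$ is strongly regular at $(\bar x,\bar y)$.*

**Definition 2.2.** *The GG-PPA is well defined if an admissible step exists at each iteration, whichever admissible steps were taken before. It is uniformly convergent at $(\bar x,\bar y)$ if there is $\delta>0$ such that, for all $x_0\in\mathbb B_\delta(\bar x)$ and $y\in\mathbb B_\delta(\bar y)$, it is well defined and every generated sequence converges to a solution of (1.1).*

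The following facts are standard; see [17, Section 3G and Chapter 5].

**Lemma 2.1.** (i) *If $T$ is strongly regular at $(\bar x,\bar y)$, then $\operatorname{lip}(\varphi;\bar y)=\bar\kappa$.*

(ii) *If $T:X\to Y$ is strictly differentiable at $\bar x$ with surjective derivative $A$, then $T$ is metrically regular at $(\bar x,T(\bar x))$, and $1/\bar\kappa=\inf\{\|A^*u\|:u\in Y^*,\ \|u\|=1\}$.*

We shall use the following hypothesis.

**(H1)** $(\bar x,\bar y)\in\operatorname{gph}T$, inequality (2.1) holds, and $\operatorname{gph}T\cap(\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y))$ is closed.

The next lemma is proved by the classical Lyusternik–Graves iteration (see [17]). We include the proof because we need the estimate centered at the current point and expressed through its distance to the solution set.

**Lemma 2.2.** *Assume (H1). Let $g:X\to Y$ be $\lambda$-Lipschitz on $\mathbb B_R(0)$, with $g(0)=0$ and $\kappa\lambda<1$. Let $x\in X$, $y\in Y$ and $\tau:=\operatorname{dist}(x,T^{-1}(y))/(1-\kappa\lambda)$ satisfy*

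$$\tau<R,\qquad\|x-\bar x\|+\tau<r_{\bar x},\qquad\|y-\bar y\|+\lambda\tau<r_{\bar y}.\tag{2.2}$$

*Then $\mathcal D:=\{d:y\in g(d)+T(x+d)\}$ satisfies $\operatorname{dist}(0,\mathcal D)\le\tau$. For each $\eta>1$ there is $d\in\mathcal D$ with $\|d\|\le\eta\operatorname{dist}(0,\mathcal D)$.*

*Proof.* Choose $s>\operatorname{dist}(x,T^{-1}(y))$ and $\theta\in(\kappa\lambda,1)$ so that (2.2) still holds with $\tau':=s/(1-\theta)$ in place of $\tau$. Starting from $u_0:=0$, we construct points with

$$y-g(u_{j-1})\in T(x+u_j),\qquad\|u_j-u_{j-1}\|<\theta^{j-1}s\qquad(j\ge1).$$

The point $u_1$ exists by the choice of $s$. If $u_1,\dots,u_j$ have been found, their norms are at most $\tau'$. Hence (2.1) applies and gives

$$\operatorname{dist}\big(x+u_j,T^{-1}(y-g(u_j))\big)\le\kappa\|g(u_j)-g(u_{j-1})\|<\theta^js,$$

so $u_{j+1}$ exists.

The sequence $\{u_j\}$ converges to some $d$ with $\|d\|\le\tau'$. The pairs $(x+u_j,y-g(u_{j-1}))$ lie in the closed set of (H1), so $d\in\mathcal D$. Since $\tau'$ can be arbitrarily close to $\tau$, the first assertion follows.

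The second assertion is clear if $\operatorname{dist}(0,\mathcal D)>0$. Otherwise there are $d_n\in\mathcal D$ with $d_n\to0$. Closedness then gives $y\in T(x)$, and we may take $d=0$. □

## 3 Uniform Convergence Analysis

In this section we assume (H1) together with

**(H2)** for each $k$, $g_k(0)=0$, $g_k$ is $\lambda_k$-Lipschitz on $\mathbb B_R(0)$, and $\kappa\lambda_k<1$.

Given $s_0\ge0$ and numbers $\varepsilon_k\ge0$, define the majorizing sequences

$$t_k:=\frac{\eta_ks_k}{1-\kappa\lambda_k},\qquad s_{k+1}:=\kappa(\lambda_kt_k+\varepsilon_k).\tag{3.1}$$

**Theorem 3.1.** *Assume (H1) and (H2). Let $x_0\in X$ and $\{y_k\}\subset Y$ satisfy $\operatorname{dist}(x_0,T^{-1}(y_0))\le s_0$ and $\|y_{k+1}-y_k\|\le\varepsilon_k$. Suppose that*

(a) $\|x_0-\bar x\|+\sum_{k\ge0}t_k<r_{\bar x}$,

(b) *$t_k<R$ and $\|y_k-\bar y\|+\lambda_kt_k<r_{\bar y}$ for each $k$.*

*Then $\{y_k\}$ has a limit $y$, the GG-PPA is well defined, and every generated sequence converges to some $x^*\in T^{-1}(y)$. For each $k$,*

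$$\operatorname{dist}(x_k,T^{-1}(y_k))\le s_k,\qquad\|d_k\|\le t_k,\qquad\|x_k-x^*\|\le\sum_{j\ge k}t_j.\tag{3.2}$$

*If $y_k\equiv y$, then also*

$$\operatorname{dist}(x_{k+1},T^{-1}(y))\le q_k\operatorname{dist}(x_k,T^{-1}(y)).\tag{3.3}$$

*Proof.* Write $\delta_k:=\operatorname{dist}(x_k,T^{-1}(y_k))$. Suppose that $x_0,\dots,x_k$ have been generated, that $\delta_k\le s_k$, and that $\|d_j\|\le t_j$ for $j<k$. This is true for $k=0$.

The number $\tau:=\delta_k/(1-\kappa\lambda_k)$ is at most $t_k$. By (a) and (b), Lemma 2.2 applies to $g_k$, $x_k$ and $y_k$. Thus admissible steps exist, and each of them satisfies

$$\|d_k\|\le\frac{\eta_k\delta_k}{1-\kappa\lambda_k}\le t_k.\tag{3.4}$$

Consequently $x_{k+1}\in\mathbb B_{r_{\bar x}}(\bar x)$. Moreover, $y_{k+1}\in\mathbb B_{r_{\bar y}}(\bar y)$ and $y_k-g_k(d_k)\in T(x_{k+1})$. By (2.1),

$$\delta_{k+1}\le\kappa\big(\lambda_k\|d_k\|+\|y_{k+1}-y_k\|\big)\le s_{k+1}.\tag{3.5}$$

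This completes the induction.

Since $\sum t_k<\infty$, the sequence $\{x_k\}$ has a limit $x^*$ and (3.2) holds. Since $\kappa\varepsilon_k\le s_{k+1}\le t_{k+1}$, the sequence $\{y_k\}$ has a limit $y$. Also $\|g_k(d_k)\|\le t_k/\kappa\to0$. The pairs $(x_{k+1},y_k-g_k(d_k))$ lie in the closed set of (H1) and converge to $(x^*,y)$, so $y\in T(x^*)$. Finally, (3.3) follows from (3.4) and (3.5). □

For a fixed parameter we obtain an explicit region of uniform convergence.

**Corollary 3.1.** *Assume (H1), (H2) and $\Gamma<\infty$. Then the GG-PPA is uniformly convergent at $(\bar x,\bar y)$. More precisely, if*

$$(1+\Gamma)\big(\|x_0-\bar x\|+\kappa\|y-\bar y\|\big)<\min\{r_{\bar x},\kappa r_{\bar y},R\},\tag{3.6}$$

*then it is well defined, and every generated sequence converges to a solution $x^*$ with $\|x^*-x_0\|\le\Gamma\operatorname{dist}(x_0,T^{-1}(y))$.*

*If $\eta_k\le\eta$, $\lambda_k\le\lambda$ and $(1+\eta)\kappa\lambda<1$, then $\Gamma\le C:=\eta/(1-(1+\eta)\kappa\lambda)$, and under (3.6)*

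$$\|x_k-x^*\|\le C\Big(\frac{\eta\kappa\lambda}{1-\kappa\lambda}\Big)^k\operatorname{dist}(x_0,T^{-1}(y)).\tag{3.7}$$

*If also $\lambda_k\to0$, the convergence is superlinear.*

*Proof.* Put $\sigma:=\|x_0-\bar x\|+\kappa\|y-\bar y\|$, $s_0:=\operatorname{dist}(x_0,T^{-1}(y))$ and $\varepsilon_k:=0$. Applying (2.1) at $(\bar x,y)$ gives $s_0\le\sigma$. Hence

$$\sum_kt_k=\Gamma s_0\le\Gamma\sigma,\qquad\kappa\big(\|y-\bar y\|+\lambda_kt_k\big)\le(1+\Gamma)\sigma.$$

Thus (3.6) implies (a) and (b) of Theorem 3.1. The bound on $\Gamma$ and (3.7) follow by summing a geometric series. In the same way, (3.3) and (3.4) give

$$\|x_{k+1}-x^*\|\le C\delta_{k+1}\le Cq_k\|x_k-x^*\|,$$

which proves the last assertion. □

**Remark 3.1.** In [11] the parameter $y$ lies in the interior of $\mathbb B_{r_{\bar y}}(\bar y)$. The limit condition in (1.3) and closedness of the graph then force $y\in T(\bar x)$. Hence [11, Theorem 3.1] follows from Theorem 3.1 with $s_0=\|x_0-\bar x\|$ small. Corollary 3.1 also covers parameters for which $\bar x$ is not a solution.

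The condition $\Gamma<\infty$ even allows $(1+\eta)\kappa\lambda_k\to1$. An example is $\eta_k\equiv\eta$ with $q_k=(k+1)^2/(k+2)^2$.

## 4 Sharpness Analysis

We first show that neither (3.2) nor the condition $\Gamma<\infty$ can be improved, even for the classical proximal term.

**Theorem 4.1.** *Let $\kappa>0$, $\eta_k>1$, $0<\lambda_k<1/\kappa$ and $g_k(d)=\lambda_kd$.*

(i) *Let $s_0>0$ and $\varepsilon_k\ge0$. There are a mapping $T:\mathbb R\rightrightarrows\mathbb R$, parameters with $|y_{k+1}-y_k|=\varepsilon_k$, and a generated sequence such that*

$$\operatorname{dist}(x_k,T^{-1}(y_k))=s_k,\qquad x_{k+1}-x_k=t_k\qquad\text{for all }k.$$

(ii) *If $\Gamma=\infty$, there is $T:\ell^2\rightrightarrows\ell^2$ with $0\in T(0)$ such that, for $y=0$, the GG-PPA generates unbounded sequences from points arbitrarily close to $0$.*

*In both cases $T$ has closed graph and satisfies (2.1) on the whole space.*

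*Proof.* For a nonempty closed set $S\subset X$, let $T_S(x):=(S-x)/\kappa$. This mapping has closed graph, and

$$\operatorname{dist}(x,T_S^{-1}(y))=\operatorname{dist}(x+\kappa y,S)=\kappa\operatorname{dist}(y,T_S(x)),\qquad\mathcal D^k(x,y)=\frac{S-x-\kappa y}{1-\kappa\lambda_k}.\tag{4.1}$$

(i) Put $x_0:=s_0$, $y_0:=0$, $x_{k+1}:=x_k+t_k$ and $y_{k+1}:=y_k+\varepsilon_k$. Let $z_k:=x_k+\kappa y_k$ and $p_k:=z_k-s_k$. Then $p_0=0$, and (3.1) gives

$$p_{k+1}=z_k+(1-\kappa\lambda_k)t_k=z_k+\eta_ks_k.$$

In particular $p_k<z_k<p_{k+1}$. Let $S$ be the closure of $\{p_k:k\ge0\}$ and let $T:=T_S$. Then $\operatorname{dist}(z_k,S)=s_k$. By (4.1), the set $\mathcal D^k(x_k,y_k)$ contains $t_k$ and has distance $t_k/\eta_k$ from the origin. Hence $t_k$ is admissible.

(ii) Take the construction of (i) with $s_0=1$ and $\varepsilon_k=0$. Then $x_k\to\infty$, because $\sum t_k=\Gamma$. Let $\{e_n\}$ be the standard basis of $\ell^2$, and put

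$$\tilde S:=\{pe_n/n:\ p\in S,\ n\ge1\}.$$

This set contains $0$. It is closed, because a convergent sequence in it either has a subsequence on one axis or tends to $0$.

The distance from $x_ke_n/n$ to any other axis is $x_k/n\ge s_k/n$. Hence $\operatorname{dist}(x_ke_n/n,\tilde S)=s_k/n$. By (4.1), the unbounded sequence $\{x_ke_n/n\}_k$ is generated for $T_{\tilde S}$ from the point $e_n/n$. □

We next consider an individual mapping. Let $\Lambda(T,\eta)$ be the supremum of those $\lambda$ with the following property: the GG-PPA with $\eta_k\equiv\eta$ is uniformly convergent at $(\bar x,\bar y)$ for every sequence of functions $g_k$ that vanish at $0$ and are $\lambda$-Lipschitz on a common neighborhood of $0$. If this property holds for some $\lambda$, it holds for all smaller ones.

**Theorem 4.2.** *Let $\eta>1$. Let $T$ have locally closed graph and be metrically regular at $(\bar x,\bar y)$, with modulus $\bar\kappa>0$. Then $\Lambda(T,\eta)\ge1/((1+\eta)\bar\kappa)$, and the following hold.*

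(i) *If $T$ is strongly regular at $(\bar x,\bar y)$, then $\Lambda(T,\eta)=1/(2\bar\kappa)$.*

(ii) *Let $T$ be single-valued, continuous near $\bar x$, and not injective on any neighborhood of $\bar x$. Put $\ell:=\inf\{\operatorname{lip}(u\circ T;\bar x):u\in Y^*,\ \|u\|=1\}$. If $2\bar\kappa\ell<1+\eta$, then $\Lambda(T,\eta)\le\ell/(1+\eta)$.*

(iii) *If $T$ is single-valued and strictly differentiable at $\bar x$, and $T'(\bar x)$ is surjective but not injective, then $\Lambda(T,\eta)=1/((1+\eta)\bar\kappa)$.*

*Proof.* The general lower bound follows from Corollary 3.1 by letting $\kappa\downarrow\bar\kappa$.

(i) The inequality $\Lambda\ge1/(2\bar\kappa)$ uses the contraction argument of [4, 5]. Let $\kappa>\bar\kappa$ and $\kappa\lambda<1/2$. By Lemma 2.1 we may assume that $\varphi$ is $\kappa$-Lipschitz on $V$. For $x_0\in\mathbb B_\delta(\bar x)$ and $y\in\mathbb B_\delta(\bar y)$, put $e_k:=\|x_k-\varphi(y)\|$, so that $e_0\le(1+\kappa)\delta$.

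Suppose that $e_k\le e_0$. If $\delta$ is small, independently of $k$, then Lemma 2.2 applies and every admissible step satisfies $\|d_k\|\le2\eta e_0$. In particular $x_{k+1}\in U$ and $y-g_k(d_k)\in V$. Hence $x_{k+1}=\varphi(y-g_k(d_k))$, and

$$e_{k+1}\le\kappa\lambda\|d_k\|\le\kappa\lambda(e_k+e_{k+1}).$$

Since $\kappa\lambda/(1-\kappa\lambda)<1$, uniform convergence follows by induction.

For the reverse inequality, let $1/(2\bar\kappa)<\lambda<1/\bar\kappa$. Choose $\theta\in(0,1)$ with $2\theta\lambda\bar\kappa>1$, and $\kappa>\bar\kappa$ with $\kappa\lambda<1$. Since $\operatorname{lip}(\varphi;\bar y)=\bar\kappa$, there are $w_n\to\bar y$ and nonzero $v_n\to0$ such that

$$a_n:=\varphi(w_n+v_n),\qquad b_n:=\varphi(w_n-v_n),\qquad h_n:=b_n-a_n$$

satisfy $\|v_n\|\le\theta\lambda\|h_n\|$. We have $0\ne h_n\to0$. After passing to a subsequence, the balls $\mathbb B_{\theta\|h_n\|}(\pm h_n)$ are pairwise disjoint. Define

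$$g(d):=\pm\Big(1-\frac{\|d\mp h_n\|}{\theta\|h_n\|}\Big)v_n\quad\text{on }\mathbb B_{\theta\|h_n\|}(\pm h_n),$$

and $g:=0$ elsewhere. Then $g(0)=0$. The function $g$ is $\lambda$-Lipschitz on each ball and vanishes on its boundary. Cutting a segment at the boundaries of the balls that contain its endpoints shows that $g$ is $\lambda$-Lipschitz on $X$.

Take $g_k\equiv g$. Since $g(\pm h_n)=\pm v_n$, we have $h_n\in\mathcal D^k(a_n,w_n)$ and $-h_n\in\mathcal D^k(b_n,w_n)$. Let $n$ be large, and let $d\in\mathcal D^k(a_n,w_n)$ with $\|d\|\le\|h_n\|$. Then $a_n+d=\varphi(w_n-g(d))$, so $\|d-h_n\|\le\kappa\lambda\|d-h_n\|$ and $d=h_n$. Thus $h_n$ is a step of least norm, and likewise so is $-h_n$.

The nonconvergent sequence $a_n,b_n,a_n,b_n,\dots$ is therefore generated for $y=w_n$. Since $(a_n,w_n)\to(\bar x,\bar y)$, uniform convergence fails.

(ii) Let $\ell/(1+\eta)<\alpha<\beta<\lambda<1/(2\bar\kappa)$, and choose $\kappa>\bar\kappa$ with $2\kappa\beta<1$. By the definition of $\ell$, after a slight rescaling of the functional, there are $u\in Y^*$ and a unit vector $v\in Y$ such that $u(v)=1$ and $u\circ T$ is $(1+\eta)\alpha$-Lipschitz near $\bar x$.

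We first construct $a_n,b_n\to\bar x$ and $\sigma_n>0$ such that, with $L_n:=\|a_n-b_n\|$,

$$T(a_n)-T(b_n)=2\sigma_nv,\qquad\sigma_n/L_n\to\beta.\tag{4.2}$$

Take distinct points $a_n,c_n\to\bar x$ with $T(a_n)=T(c_n)$. Fix $n$, and put $h:=\|a_n-c_n\|$, $\tau:=h/n$ and $z_0:=c_n$. As long as $j\tau<\beta\|z_j-a_n\|$, use metric regularity with a constant smaller than $\kappa$ to choose $z_{j+1}$ with

$$T(z_{j+1})=T(a_n)-2(j+1)\tau v,\qquad\|z_{j+1}-z_j\|\le2\kappa\tau.$$

While this process continues, $\|z_j-a_n\|\le h+2\kappa j\tau$, and hence $j\tau<\beta h/(1-2\kappa\beta)$. So for large $n$ all points and values stay in the region of regularity, and the process stops at some $j\ge1$.

Put $b_n:=z_j$ and $\sigma_n:=j\tau$. Both $L_n$ and $\sigma_n$ are $O(h)$. The stopping rule gives

$$\beta L_n\le\sigma_n<\beta(L_n+2\kappa\tau)+\tau\le\beta L_n+2h/n,\qquad h\le L_n+2\kappa\sigma_n\le2\sigma_n/\beta.$$

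Thus $0\le\sigma_n-\beta L_n\le4\sigma_n/(n\beta)$, which proves (4.2).

Pass to a subsequence with $L_{n+1}\le L_n/2$. The slopes $(\sigma_n-\sigma_{n+1})/(L_n-L_{n+1})$ tend to $\beta$, so we may assume that they lie in $[\alpha,\lambda]$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$, $\psi(L_n)=\sigma_n$ and linear interpolation, with slope $\beta$ beyond the largest $L_n$. Then $\psi$ is $\lambda$-Lipschitz and $\psi(t)\ge\alpha t$. Set

$$g_k(d):=(-1)^k\psi(\|d\|)v,\qquad w_n:=T(a_n)-\sigma_nv=T(b_n)+\sigma_nv.$$

For even $k$ we have $b_n-a_n\in\mathcal D^k(a_n,w_n)$. Any $d$ in this set satisfies

$$T(a_n)-T(a_n+d)=(\sigma_n+\psi(\|d\|))v.$$

If $n$ is large and $\|d\|\le L_n$, applying $u$ gives $(1+\eta)\alpha\|d\|\ge\alpha(L_n+\|d\|)$, that is, $L_n\le\eta\|d\|$. Hence $b_n-a_n$ is admissible. In the same way, $a_n-b_n$ is admissible at $b_n$ for odd $k$. We again obtain cycles arbitrarily close to $(\bar x,\bar y)$, so $\Lambda\le\lambda$. Letting $\lambda\downarrow\ell/(1+\eta)$ proves (ii).

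(iii) Let $A:=T'(\bar x)$. Since $\operatorname{lip}(u\circ T;\bar x)=\|A^*u\|$, Lemma 2.1 gives $\ell=1/\bar\kappa$. Thus $2\bar\kappa\ell=2<1+\eta$.

If $e$ is a unit vector in $\ker A$, then $T(\bar x+te)=\bar y+o(t)$. By (2.1), $T^{-1}(\bar y)$ contains points of the form $\bar x+te+o(t)$. So $T$ is not injective on any neighborhood of $\bar x$, and (ii) applies. □

## 5 Convergence Analysis for Smooth Problems

The functions $g_k$ used to prove Theorem 4.2(iii) are nonsmooth and change with $k$. We now determine what is gained by using a single smooth function, such as $g(d)=\lambda d$. Throughout this section $\eta_k\equiv\eta>1$.

Let $0<\mu\le1/2$. Call a triple $(m,\gamma,d)\in X^*\times X^*\times X$ *feasible* if

$$\|m\|=1,\qquad\|\gamma\|\le\mu\|m-\gamma\|,\qquad|m(d)|\le1,\qquad\|d\|\le\eta,\tag{5.1}$$

and define

$$\rho_X(\mu,\eta):=\sup\{|\gamma(d)|:\ (m,\gamma,d)\text{ is feasible}\}.\tag{5.2}$$

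By the triangle inequality, every feasible triple has $\|\gamma\|\le\mu/(1-\mu)\le1$.

**Lemma 5.1.** *We have $\mu/(1-\mu)\le\rho_X(\mu,\eta)\le\eta\mu/(1-\mu)$, and the supremum in (5.2) is unchanged if we require $m(d)=1$. The function $\rho_X(\cdot,\eta)$ is continuous and strictly increasing. Hence there is a unique $\mu_X(\eta)\in[1/(1+\eta),1/2]$ with $\rho_X(\mu_X(\eta),\eta)=1$.*

*Proof.* The upper bound is clear. For the lower bound, take any unit functional $m$, put $\gamma:=-\mu m/(1-\mu)$, and choose $d$ with $m(d)=1$ and $\|d\|\le\eta$.

For the second assertion it now suffices to consider feasible triples with $|\gamma(d)|>\|\gamma\|$. Then $m$ and $\gamma$ are linearly independent. For $t\ge0$, put

$$f(t):=\|m-t\gamma\|,\qquad m_t:=(m-t\gamma)/f(t).$$

The function $f$ is convex, and $t+f(t)\ge1$ because $\|\gamma\|\le1$. So its secant slope on $[t,t+f(t)]$ is at least its secant slope on $[0,1]$. These slopes are $\|m_t-\gamma\|-1$ and $\|m-\gamma\|-1$. (This is a case of the monotonicity lemma for normed planes [18].) Hence $(m_t,\gamma,d)$ is feasible for all $t\ge0$.

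We have $|m_0(d)|\le1$, while $|m_t(d)|\to|\gamma(d)|/\|\gamma\|>1$ as $t\to\infty$. So $|m_t(d)|=1$ for some $t$. Replacing $d$ by $-d$ if necessary gives $m_t(d)=1$.

Finally, let $\mu<\mu'\le1/2$ and put

$$s:=\frac{\mu'(1+\mu)}{\mu(1+\mu')}>1,\qquad s':=\frac{\mu(1-\mu')}{\mu'(1-\mu)}<1.$$

If $\|\gamma\|\le\mu\|m-\gamma\|$, then $\|m-s\gamma\|\ge(1/\mu+1-s)\|\gamma\|=\|s\gamma\|/\mu'$. If $\|\gamma\|\le\mu'\|m-\gamma\|$, then $\|m-s'\gamma\|\ge(1/\mu'-1+s')\|\gamma\|=\|s'\gamma\|/\mu$. Therefore

$$s\,\rho_X(\mu,\eta)\le\rho_X(\mu',\eta)\le\rho_X(\mu,\eta)/s',$$

which gives strict monotonicity and continuity. □

The next theorem identifies $\rho_X$ as the worst-case rate and $\mu_X$ as the threshold.

**Theorem 5.1.** *Let $\eta>1$ and $0<\mu\le1/2$.*

(i) *Suppose that $\mu<\mu_X(\eta)$. Let $T:X\to Y$ be strictly differentiable at $\bar x$ with surjective derivative, and let $\bar y=T(\bar x)$. Let $g_k\equiv g$, where $g(0)=0$, $g$ is strictly differentiable at $0$, and $\bar\kappa\|g'(0)\|\le\mu$. Then the GG-PPA is uniformly convergent at $(\bar x,\bar y)$. For each $\rho\in(\rho_X(\mu,\eta),1)$ there are $C,\delta>0$ such that every sequence generated with $x_0\in\mathbb B_\delta(\bar x)$ and $y\in\mathbb B_\delta(\bar y)$ has a limit $x^*$ with*

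$$\|x_k-x^*\|\le C\rho^k\|T(x_0)-y\|.$$

(ii) *For each $\rho\in(0,\rho_X(\mu,\eta))$ there are bounded linear functionals $T\ne0$ and $g$ on $X$, with $\bar\kappa\|g\|\le\mu$, such that for all $x_0\in X$ and $y\in\mathbb R$ some sequence generated with $g_k\equiv g$ satisfies*

$$|T(x_k)-y|\ge\rho^k|T(x_0)-y|\quad\text{for all }k.$$

*If $\mu>\mu_X(\eta)$ or $\mu=1/2$, this holds with $\rho=1$, so uniform convergence fails.*

*Proof.* (i) Put $A:=T'(\bar x)$, $G:=g'(0)$, $B:=A+G$ and $\rho_X:=\rho_X(\mu,\eta)$. By Lemma 2.1, for all $u\in Y^*$,

$$\|G^*u\|\le\mu\|A^*u\|,\qquad\|B^*u\|\ge(1-\mu)\|u\|/\bar\kappa.$$

Thus $B$ is surjective, and $|w|_B:=\operatorname{dist}(0,B^{-1}(w))$ is an equivalent norm on $Y$. Its dual norm is $u\mapsto\|B^*u\|$. With this norm on $Y$, the operator $B$ is metrically regular on the whole space with constant $1$.

We claim that

$$|Gd|_B\le\rho_X\max\{|Bd|_B,\ \|d\|/\eta\}\qquad(d\in X).\tag{5.3}$$

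By homogeneity we may assume that the maximum equals $1$. Choose $u$ with $\|B^*u\|=1$ and $u(Gd)=|Gd|_B$, and put $m:=B^*u$ and $\gamma:=G^*u$. Then $m-\gamma=A^*u$ and $|m(d)|\le|Bd|_B\le1$. So $(m,\gamma,d)$ is feasible, and (5.3) follows.

Choose $\varepsilon\in(0,1)$ so that $\omega:=\eta\varepsilon/(1-\varepsilon)$ satisfies $\rho_X(1+\omega)+\omega\le\rho$. Choose $r>0$ so that $T-A$ on $\mathbb B_{2r}(\bar x)$ and $g-G$ on $\mathbb B_r(0)$ are $(\varepsilon/2)$-Lipschitz into $(Y,|\cdot|_B)$. Write $w_k:=T(x_k)-y$, and suppose that

$$x_k\in\mathbb B_r(\bar x),\qquad\eta|w_k|_B/(1-\varepsilon)<r.\tag{5.4}$$

The function $f_k(d):=T(x_k+d)-T(x_k)+g(d)-Bd$ vanishes at $0$ and is $\varepsilon$-Lipschitz on $\mathbb B_r(0)$. Moreover,

$$\mathcal D^k(x_k,y)=\{d:\ -w_k=f_k(d)+Bd\}.$$

Apply Lemma 2.2 with $(B,f_k,0,-w_k)$ in place of $(T,g,x,y)$, with $R=r$ and with arbitrarily large radii in (H1). It shows that admissible steps exist and satisfy

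$$\|d_k\|\le\eta|w_k|_B/(1-\varepsilon).\tag{5.5}$$

Hence $\varepsilon\|d_k\|\le\omega|w_k|_B$, and both $|Bd_k|_B$ and $\|d_k\|/\eta$ are at most $(1+\omega)|w_k|_B$. Since $w_{k+1}=-g(d_k)$, inequality (5.3) gives

$$|w_{k+1}|_B\le|Gd_k|_B+\varepsilon\|d_k\|\le\rho|w_k|_B.\tag{5.6}$$

For small $\delta$, all $x_0\in\mathbb B_\delta(\bar x)$ and $y\in\mathbb B_\delta(\bar y)$ satisfy

$$\|x_0-\bar x\|+\frac{\eta|w_0|_B}{(1-\varepsilon)(1-\rho)}<r.$$

Then (5.4)–(5.6) hold for all $k$ by induction. Summing (5.5) gives convergence and the stated estimate. The limit solves $T(x^*)=y$ because $w_k\to0$.

(ii) By Lemma 5.1 there is a feasible triple with $m(d)=1$ and $|\gamma(d)|\ge\rho$. The value $\rho=1$ is allowed if $\mu>\mu_X(\eta)$. It is also allowed if $\mu=1/2$, by the first triple in the proof of that lemma.

Put $T:=m-\gamma$ and $g:=\gamma$. By (5.1), $T\ne0$ and $\bar\kappa\|g\|=\|\gamma\|/\|m-\gamma\|\le\mu$. With $w_k:=T(x_k)-y$, the set $\mathcal D^k(x_k,y)$ is the hyperplane $\{e:m(e)=-w_k\}$, whose distance from the origin is $|w_k|$. So $d_k:=-w_kd$ is admissible, and it gives $w_{k+1}=\gamma(d)w_k$. □

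Following Kadets, Shvidkoy, Sirotkin and Werner [19], a space $X$ is *uniformly alternatively convex or smooth* (uacs) if, for all sequences of unit vectors $e_n,u_n\in X$ and unit functionals $m_n\in X^*$,

$$\|e_n+u_n\|\to2\ \text{ and }\ m_n(e_n)\to1\quad\Longrightarrow\quad m_n(u_n)\to1.$$

Uniformly convex spaces and uniformly smooth spaces are uacs; see [20]. In particular, $L^p$ is uacs for $1<p<\infty$.

**Theorem 5.2.** *For $\eta>1$ put $\mu_H(\eta):=(\sqrt{\eta^2+8}-\eta)/4$.*

(i) *If $X$ is a Hilbert space of dimension at least two, then*

$$\rho_X(\mu,\eta)=\frac{\mu(\eta+\mu)}{1-\mu^2},\qquad\mu_X(\eta)=\mu_H(\eta).$$

(ii) *If $X$ is infinite-dimensional, then $\mu_X(\eta)\le\mu_H(\eta)$.*

(iii) *The inequality $\mu_X(\eta)>1/(1+\eta)$ holds for all $\eta>1$ if and only if $X$ is uacs.*

(iv) *If $X$ is not reflexive, then $\mu_X(\eta)=1/(1+\eta)$ for all $\eta>1$.*

*Proof.* (i) Identify $X^*$ with $X$. For $\|m\|=1$, completing the square shows that $\|\gamma\|\le\mu\|m-\gamma\|$ is equivalent to

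$$\Big\|\gamma+\frac{\mu^2}{1-\mu^2}m\Big\|\le\frac{\mu}{1-\mu^2}.$$

Hence $|\gamma(d)|\le(\mu^2+\mu\eta)/(1-\mu^2)$ for every feasible triple. Since $\dim X\ge2$, there is $d$ with $m(d)=1$ and $\|d\|=\eta$. Equality then holds for $\gamma=-(\mu^2m+\mu d/\eta)/(1-\mu^2)$. The equation $\rho_X=1$ becomes $2\mu^2+\eta\mu-1=0$, whose positive root is $\mu_H(\eta)$.

(ii) Let $1<c<\sqrt\eta$. By Dvoretzky's theorem [21], $X^*$ has a two-dimensional subspace $E$ with a Euclidean norm $|\cdot|$ such that $|\cdot|\le\|\cdot\|\le c|\cdot|$ on $E$. Take an extremal triple $(m,\gamma,\phi)$ from (i) for the parameters $\mu/c$ and $\eta/c^2$, where $m,\gamma\in(E,|\cdot|)$ and $\phi$ is a linear functional on $E$.

The norm of $\phi$ on $(E,\|\cdot\|)$ is at most $\eta/c^2$. Since $E$ is finite-dimensional, $\phi$ is evaluation at some $d\in X$ with $\|d\|\le\eta/c$. Also $\|\gamma\|\le\mu\|m-\gamma\|$ and $1\le\|m\|\le c$. So $(m/\|m\|,\gamma/\|m\|,\|m\|d)$ is feasible for $X$, $\mu$ and $\eta$, and it has the same value $|\gamma(d)|$. Letting $c\downarrow1$ gives $\rho_X(\mu,\eta)\ge\mu(\eta+\mu)/(1-\mu^2)$, which proves (ii).

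(iii) Put $\mu:=1/(1+\eta)$. Feasible triples then have $\|\gamma\|\le1/\eta$, and $\mu_X(\eta)=\mu$ holds exactly when $\rho_X(\mu,\eta)=1$.

Suppose that $\rho_X(\mu,\eta)=1$ for some $\eta>1$. Take feasible triples with $\gamma_n(d_n)\to-1$. Then $\|\gamma_n\|\to1/\eta$ and $\|d_n\|\to\eta$, and (5.1) gives $\|m_n-\gamma_n\|\to1+1/\eta$. Choose unit vectors $e_n$ with $(m_n-\gamma_n)(e_n)\to1+1/\eta$. Necessarily $m_n(e_n)\to1$ and $\gamma_n(e_n)\to-1/\eta$. For $u_n:=d_n/\|d_n\|$ we obtain

$$\|e_n+u_n\|\ge\eta|\gamma_n(e_n+u_n)|\to2,\qquad\limsup_n|m_n(u_n)|\le1/\eta<1.$$

Thus $X$ is not uacs.

Conversely, suppose that $X$ is not uacs. After passing to a subsequence, there are unit vectors and unit functionals with

$$\|e_n+u_n\|\to2,\qquad m_n(e_n)\to1,\qquad m_n(u_n)\to c\in[-1,1).\tag{5.7}$$

Let $\eta>1$ be any number with $\eta(1+c)<2$. Choose unit functionals $f_n$ with $f_n(e_n+u_n)=\|e_n+u_n\|$, so that $f_n(e_n)\to1$. For $\theta\in(0,1)$, put

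$$\gamma_n:=-\theta f_n/\eta,\qquad d_n:=\eta(e_n+u_n)/2.$$

Then $\|d_n\|\le\eta$ and $m_n(d_n)\to\eta(1+c)/2\in[0,1)$. Evaluating at $e_n$ gives

$$\liminf_n\|m_n-\gamma_n\|\ge1+\theta/\eta>(1+\eta)\theta/\eta=\|\gamma_n\|/\mu.$$

So $(m_n,\gamma_n,d_n)$ is feasible for large $n$, and $|\gamma_n(d_n)|\to\theta$. Since $\theta$ is arbitrary, $\rho_X(\mu,\eta)=1$.

(iv) By James's theorem [22], a nonreflexive space contains unit vectors with $\|e_n\pm u_n\|\to2$. Choose unit functionals $m_n$ with $m_n(e_n-u_n)=\|e_n-u_n\|$. Then (5.7) holds with $c=-1$, so the preceding argument applies to every $\eta>1$. □

## 6 Numerical Experiment

The following example attains the Hilbert space rate with the classical proximal term. All numerical values are obtained from closed formulas.

**Example 6.1.** *Let $X=Y=\ell^2$, $T(\xi_0,\xi_1,\dots):=-(\xi_1,\xi_2,\dots)$, $y=0$ and $g(d)=\lambda d$ with $0<\lambda\le1/2$. Then $\bar\kappa=1$, and for each $\eta>1$ there are arbitrarily small $x_0\ne0$ from which the GG-PPA generates*

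$$x_k=\Big(-\frac{\lambda(\eta+\lambda)}{1-\lambda^2}\Big)^kx_0.$$

Indeed, $T^*$ is an isometry, so $\bar\kappa=1$. For $|t|<1$ write $p_t:=(1,t,t^2,\dots)$, so that $Tp_t=-tp_t$. Let $z:=(1+\eta\lambda)/(\eta+\lambda)\in(\lambda,1)$. Then

$$z-\lambda=\frac{1-\lambda^2}{\eta+\lambda},\qquad1-z\lambda=\eta(z-\lambda).$$

If $x$ is a nonzero multiple of $p_z$, then $\mathcal D^k(x,0)=d+\mathbb Rp_\lambda$ with $d:=-zx/(z-\lambda)$. Moreover,

$$\frac{\operatorname{dist}(0,\mathcal D^k(x,0))^2}{\|d\|^2}=1-\frac{(1-z^2)(1-\lambda^2)}{(1-z\lambda)^2}=\frac{(z-\lambda)^2}{(1-z\lambda)^2}=\frac1{\eta^2}.$$

So $d$ is admissible, and $x+d=-\lambda x/(z-\lambda)$, as claimed.

For $\eta=2$ and $\lambda=0.30$, $0.35$, $0.40$, the ratios $\|x_{k+1}\|/\|x_k\|$ are $0.7582$, $0.9373$, $1.1429$. The first case is covered by Corollary 3.1. The second lies beyond the general threshold $1/3$ and is covered by Theorem 5.1. The third lies beyond $\mu_H(2)$ and diverges. None of the three satisfies (1.3).

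**Table 1. Bounds on $\kappa\lambda$**

| $\eta$ | Bound in [11] | General threshold $1/(1+\eta)$ | Smooth Hilbert threshold $\mu_H(\eta)$ | Strongly regular threshold |
|---|---|---|---|---|
| 1.1 | 0.1667 | 0.4762 | 0.4837 | 0.5 |
| 1.5 | 0.1667 | 0.4000 | 0.4254 | 0.5 |
| 2 | 0.1667 | 0.3333 | 0.3660 | 0.5 |
| 3 | 0.1667 | 0.2500 | 0.2808 | 0.5 |
| 5 | 0.1250 | 0.1667 | 0.1861 | 0.5 |
| 10 | 0.0769 | 0.0909 | 0.0981 | 0.5 |

## 7 Concluding Remarks

For $\eta_k>1$ and $0<\kappa\lambda_k<1$, the condition $\Gamma<\infty$ characterizes uniform convergence of the GG-PPA on the class of mappings that have locally closed graph and are metrically regular with constant $\kappa$. The accompanying error bounds are attained. This improves [11, Theorem 3.1] and, for $\eta$ close to $1$, gives convergence of every generated sequence throughout the range $\kappa\lambda<1/2$ of [4].

We have also found the threshold of each strongly regular mapping and of each strictly differentiable mapping with surjective derivative. For smooth problems with one smooth regularizing function, we have found the worst-case rate in each Banach space. For an individual mapping that is neither strongly regular nor strictly differentiable, Theorem 4.2 gives bounds on $\Lambda(T,\eta)$, and we do not determine its value in general.
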